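\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bx}{\bm{x}}
\newcommand{\Bf}{\bm{f}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BB}{\bm{B}}
\newcommand{\calA}{\mathcal{A}}
\DeclareMathOperator{\Ker}{Ker}

\title{Elementary Proofs of Kernel Localization and Whole-Trajectory
Error Bounds for Linear Multistep Discovery of Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adams--Bashforth (A-B) and Adams--Moulton (A-M) schemes lead to underdetermined
linear systems when they are used to recover a vector field from trajectory
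data. Liu and Gu proved that, under root conditions, the kernels of these
systems are exponentially localized at the ends of the time grid, and they
derived error bounds along the observed trajectory. This paper gives simpler
proofs of both results. First, we obtain localization by applying the triangle
inequality, in a weighted norm, to each linear factor of the recurrence. One
argument covers both families, repeated roots and forcing terms, with explicit
constants and the full range of decay rates. Second, we obtain the trajectory
bounds from a single sampling inequality for multistep averages. Under the same
regularity assumptions, this proof also removes the root conditions, the
boundary-layer terms and the condition number from those bounds.
\end{abstract}

\noindent\textbf{Key words.} discovery of dynamics, linear multistep methods,
kernel localization, weighted norms, sampling inequalities

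\section{Introduction}\label{sec:intro}
In the discovery of dynamics, one observes a solution of a differential equation
and seeks the equation. Consider
\begin{equation}\label{eq:ode}
\dot{\Bx}(t)=\Bf(\Bx(t)),\qquad 0\le t\le T,
\end{equation}
where the vector field $\Bf$ on $\R^d$ is unknown and the states
$\Bx_n=\Bx(t_n)$ are given at the times $t_n=nh$, $h=T/N$. Inserting the data
into an $M$-step linear multistep method (LMM) gives the linear equations
\begin{equation}\label{eq:lmm}
h\sum_{m=0}^M\beta_m\Bf_{n-m}=\sum_{m=0}^M\alpha_m\Bx_{n-m},\qquad M\le n\le N,
\end{equation}
for approximations $\Bf_n$ of $\Bf(\Bx_n)$. In practice these approximations are
values of a neural network, trained to make the residual small.

For Adams--Bashforth (A-B) schemes with $M\ge2$ and for Adams--Moulton (A-M)
schemes, \eqref{eq:lmm} has more unknowns than equations. Keller and Du \cite{KD}
supplied starting values and related stability to the roots of the polynomial
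with coefficients $\beta_m$. Du, Gu, Yang and Zhou \cite{DGYZ} proved grid error
estimates for networks trained with such auxiliary conditions. Zhu, Wu and Tang
\cite{ZWT} used inverse modified differential equations to dispense with both
auxiliary conditions and root conditions. Their estimates require
analyticity-type bounds on the true and learned fields, and concern errors
integrated over a region of state space.

The closest work, and the source of the theorems proved here, is that of Liu and
Gu \cite{LG}. Their first main result \cite[Theorems 3.2 and 3.4]{LG} says that,
under root conditions, the difference $e$ of two solutions of a scalar component
of \eqref{eq:lmm} satisfies
\begin{equation}\label{eq:intro-kernel}
|e_i|\le C\theta^iE_0\quad\text{(A-B)},\qquad
|e_i|\le C\bigl(\theta^iE_0+\theta^{N-i}E_T\bigr)\quad\text{(A-M)}.
\end{equation}
Here $C$ and $\theta<1$ do not depend on $N$, and $E_0$, $E_T$ measure the first
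and last few entries of $e$. Their proof passes to a companion matrix, bounds its
powers through the Jordan form and, for A-M schemes, propagates the stable and
unstable spectral components from opposite ends. Two further arguments by
variation of constants give the versions with forcing
\cite[Lemmas 3.3 and 3.5]{LG}. We know of no other published proof of these
statements, but they are close to classical decay estimates for inverses of band
matrices \cite{DMS,AB}. The usual Toeplitz approach would construct a Green's
function from the Laurent series of the reciprocal symbol and then estimate its
coefficients; see \cite{BG}.

Our first contribution is a proof of \eqref{eq:intro-kernel}, with forcing, that
needs no representation of the solution. In the norm
$\sum_n\theta^{|i-n|}|v_n|$, a shift changes the size of a sequence by a factor
between $\theta$ and $\theta^{-1}$. The triangle inequality therefore bounds each
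linear factor of the recurrence from below, and these bounds multiply. Apart from
factoring a polynomial, nothing else is used. The two devices are familiar
separately: exponential weights underlie the Combes--Thomas method \cite{CT}, and
reduction to first-order factors is standard in the Hyers--Ulam stability of
recurrences \cite{Popa,XBZ}.

Our second contribution concerns the trajectory estimates
\cite[Theorems 4.2--4.5]{LG}. Liu and Gu first bound the error on the grid, by
localization or by the estimate of \cite{DGYZ}, and then apply a sampling
inequality for point values. We omit the first step and sample the multistep
averages, which the loss controls directly. For a method of order $p$, the error
$g$ of any candidate $u$ along the trajectory satisfies
\begin{equation*}
\int_0^T|g(t)|\,dt\le C\Bigl(J_h(u)^{1/2}+h^p+h^p\|g^{(p)}\|_{L^1(0,T)}\Bigr),
\end{equation*}
where $J_h$ is the mean squared residual. The proof is a scaling argument of
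Bramble--Hilbert type \cite{BH}. The idea that smoothness can replace auxiliary
conditions is due to \cite{DGYZ,ZWT}; here it is realized on a single trajectory,
with the discrete loss and $p$ derivatives.

Section~\ref{sec:prelim} sets up the discovery systems.
Section~\ref{sec:kernel} proves kernel localization, and Section~\ref{sec:traj},
which is independent of it, proves the trajectory estimates.
Section~\ref{sec:examples} gives exactly solvable examples, and
Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries and notation}\label{sec:prelim}
We work in the setting of \cite{LG}. The equations \eqref{eq:lmm} do not couple
the components of the field, so we fix one component $f$ of $\Bf$ and write $x_n$
for the matching component of $\Bx_n$. Throughout, $N\ge M$, empty sums and maxima
are $0$, and empty products are $1$.

\subsection{Trajectory data}
The $M$-step A-B scheme has $\beta_0=0$, $\beta_1\ne0$ and order $p=M$. The
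$M$-step A-M scheme has $\beta_0\ne0$ and order $p=M+1$. Both satisfy
$\sum_m\beta_m=1$, so $B:=\sum_m|\beta_m|\ge1$. We assume that
$\Bx\in C^{p+1}([0,T])^d$. By the definition of order $p$, the quantities
\begin{equation}\label{eq:tau}
q_n=h^{-1}\sum_{m=0}^M\alpha_mx_{n-m},\qquad
\tau_n=q_n-\sum_{m=0}^M\beta_mf(\Bx_{n-m})
\end{equation}
satisfy $|\tau_n|\le C_\tau h^p$ for $M\le n\le N$, with $C_\tau$ independent of
$h$.

\subsection{The LMM discovery system}
The discovery polynomial is
\begin{equation}\label{eq:P}
P(z)=\sum_{m=0}^M\beta_mz^{M-m}=\sum_{m=0}^{\nu}a_mz^{\nu-m}
=a_0\prod_{j=1}^{\nu}(z-\lambda_j),\qquad a_0\ne0.
\end{equation}
Thus $\nu=M-1$ and $a_m=\beta_{m+1}$ for A-B schemes, while $\nu=M$ and
$a_m=\beta_m$ for A-M schemes. The unknowns in \eqref{eq:lmm} have indices
$0,\dots,K$, where $K=N-1$ for A-B and $K=N$ for A-M. The discovery matrix $\BB_h$
sends $e=(e_0,\dots,e_K)^\top$ to the vector $r$ with entries
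\begin{equation}\label{eq:r}
r_n=\sum_{m=0}^M\beta_me_{n-m},\qquad M\le n\le N,
\end{equation}
the term $m=0$ being absent for A-B. The endpoint sizes of $e$ are
\begin{equation*}
E_0=\sum_{j=0}^{\nu-1}|e_j|\qquad\text{and, for A-M,}\qquad
E_T=\sum_{j=N-M+1}^N|e_j|.
\end{equation*}

The \emph{discovery-stability condition} requires $|\lambda_j|<1$ for all $j$ in
the A-B case, and $|\lambda_j|\ne1$ for all $j$ in the A-M case. Under this
condition, put
\begin{equation*}
\rho=\max\Bigl\{\max_{|\lambda_j|<1}|\lambda_j|,\
\max_{|\lambda_j|>1}|\lambda_j|^{-1}\Bigr\}<1 .
\end{equation*}
This is the number denoted by $\rho_{\rm AB}$ or $\rho_{\rm AM}$ in \cite{LG}.

\subsection{Non-auxiliary and auxiliary formulations}
Let $\calA$ be a class of continuous functions, such as neural networks, on a
neighborhood $\Omega$ of the trajectory. The residuals and the non-auxiliary loss
of $u\in\calA$ are
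\begin{equation*}
R_n(u)=\sum_{m=0}^M\beta_mu(\Bx_{n-m})-q_n,\qquad
J_h(u)=\frac1{N-M+1}\sum_{n=M}^N|R_n(u)|^2 .
\end{equation*}
The auxiliary formulation also uses one-sided difference quotients
$\phi_j=f(\Bx_j)+O(h^p)$ for $0\le j<\nu$. Its loss is a mean of $K+1$ squares:
\begin{equation}\label{eq:Ja}
J_{a,h}(u)=\frac1{K+1}\Bigl(\sum_{j=0}^{\nu-1}|u(\Bx_j)-\phi_j|^2
+\sum_{n=M}^N|R_n(u)|^2\Bigr).
\end{equation}
We write $\BA_h$ for the square matrix of this least-squares problem and
$\kappa_2(\BA_h)$ for its condition number. Finally, $e_{\calA}$ is any number
larger than $\inf_{u\in\calA}\sup_\Omega|u-f|$.

\section{Kernel localization for non-auxiliary systems}\label{sec:kernel}
We prove one inequality for sequences on $\Z$ and apply it to a grid vector
extended by zero.

\subsection{A weighted estimate}
For $\theta\in(\rho,1)$, every root has $|\lambda_j|<\theta$ or
$|\lambda_j|>\theta^{-1}$. Hence
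\begin{equation}\label{eq:c}
c_\theta:=|a_0|\prod_{|\lambda_j|<1}\bigl(1-\theta^{-1}|\lambda_j|\bigr)
\prod_{|\lambda_j|>1}\bigl(\theta|\lambda_j|-1\bigr)>0 .
\end{equation}

\begin{lemma}\label{lem:weight}
Suppose that $P$ has no root of modulus one, and let $\theta\in(\rho,1)$. Let
$(e_n)_{n\in\Z}$ have finite support, and put $y_n=\sum_{m=0}^{\nu}a_me_{n-m}$.
Then
\begin{equation}\label{eq:weight}
c_\theta|e_i|\le\sum_{n\in\Z}\theta^{|i-n|}|y_n|,\qquad i\in\Z .
\end{equation}
If all roots satisfy $|\lambda_j|<1$, the sum may be restricted to $n\le i$.
\end{lemma}

\begin{proof}
Fix $i$. For finitely supported complex sequences, let
$\|v\|=\sum_n\theta^{|i-n|}|v_n|$ and $(Sv)_n=v_{n-1}$. Adjacent weights have
ratio $\theta^{\pm1}$, so $\theta\|v\|\le\|Sv\|\le\theta^{-1}\|v\|$. The triangle
inequality gives
\begin{equation}\label{eq:factor}
\|v-\lambda Sv\|\ge\bigl(1-\theta^{-1}|\lambda|\bigr)\|v\|,\qquad
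\|v-\lambda Sv\|\ge\bigl(\theta|\lambda|-1\bigr)\|v\| .
\end{equation}
By \eqref{eq:P}, $y=a_0(I-\lambda_1S)\cdots(I-\lambda_\nu S)e$. Apply the first
bound to each factor with $|\lambda_j|<1$ and the second to each remaining factor.
This yields $\|y\|\ge c_\theta\|e\|\ge c_\theta|e_i|$.

If all $|\lambda_j|<1$, only the first bound is needed. It also holds for the
seminorm $\|v\|=\sum_{n\le i}\theta^{i-n}|v_n|$, since then
$\|Sv\|=\theta^{-1}(\|v\|-|v_i|)\le\theta^{-1}\|v\|$.
\end{proof}

\subsection{Adams--Bashforth schemes}
The one-sided form of the lemma gives \cite[Theorem 3.2 and Lemma 3.3]{LG}.

\begin{theorem}\label{thm:ab}
Consider an $M$-step A-B scheme, and let $e\in\R^N$ and $r=\BB_he$. If $M=1$, then
$e_i=r_{i+1}/\beta_1$, so $\Ker(\BB_h)=\{0\}$. If $M\ge2$ and the
discovery-stability condition holds, then for every $\theta\in(\rho,1)$,
\begin{equation}\label{eq:ab}
|e_i|\le\frac1{c_\theta}\Bigl(B\theta^{i-M}E_0
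+\sum_{\ell=M}^{i+1}\theta^{i+1-\ell}|r_\ell|\Bigr),\qquad 0\le i\le N-1 .
\end{equation}
In particular, every $e\in\Ker(\BB_h)$ satisfies $|e_i|\le C\theta^iE_0$, where
$C=B\theta^{-M}/c_\theta$ is independent of $N$.
\end{theorem}

\begin{proof}
The case $M=1$ is \eqref{eq:r}. For $M\ge2$, extend $e$ by zero and use
\eqref{eq:weight} with the sum over $n\le i$. We have $y_n=0$ for $n<0$ and
$y_n=r_{n+1}$ for $M-1\le n\le N-1$. The terms $y_0,\dots,y_{M-2}$ involve only
$e_0,\dots,e_{M-2}$. Their moduli therefore sum to at most $BE_0$, and their
weights are at most $\theta^{i-M}$.
\end{proof}

\subsection{Adams--Moulton schemes}
The two-sided form gives \cite[Theorem 3.4 and Lemma 3.5]{LG}.

\begin{theorem}\label{thm:am}
Consider an $M$-step A-M scheme satisfying the discovery-stability condition, and
let $e\in\R^{N+1}$ and $r=\BB_he$. For every $\theta\in(\rho,1)$,
\begin{equation}\label{eq:am}
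|e_i|\le\frac1{c_\theta}\Bigl(B\theta^{i-M}E_0+B\theta^{N-i}E_T
+\sum_{\ell=M}^N\theta^{|i-\ell|}|r_\ell|\Bigr),\qquad 0\le i\le N .
\end{equation}
In particular, every $e\in\Ker(\BB_h)$ satisfies
$|e_i|\le C(\theta^iE_0+\theta^{N-i}E_T)$, where $C=B\theta^{-M}/c_\theta$ is
independent of $N$.
\end{theorem}

\begin{proof}
Extend $e$ by zero and use \eqref{eq:weight}. We have $y_n=r_n$ for $M\le n\le N$,
and $y_n=0$ for $n<0$ or $n>N+M$. The terms with $0\le n<M$ involve only
$e_0,\dots,e_{M-1}$; their moduli sum to at most $BE_0$, and their weights are at
most $\theta^{i-M}$. The terms with $N<n\le N+M$ involve only
$e_{N-M+1},\dots,e_N$; their moduli sum to at most $BE_T$, and their weights are
at most $\theta^{N-i}$.
\end{proof}

This completes the proof of kernel localization. It also shows where the layers
come from: the zero extension of a kernel vector violates the recurrence only at
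the two ends of the grid.

\section{Whole-trajectory generalization}\label{sec:traj}
For $u\in\calA$, let $g(t)=u(\Bx(t))-f(\Bx(t))$. In this section $E_0$ and $E_T$
refer to the vector $e_i=g(t_i)$, and $C$ denotes constants that depend only on
the scheme, the auxiliary difference formula, $T$ and the trajectory. No
discovery-stability condition is assumed.

Put $L=M+p-1$. The sampling lemma of \cite{LG} requires $h$ to be sufficiently
small, and our corresponding requirement is $N\ge L$. Remark~\ref{rem:coarse}
treats the finitely many coarser grids.

\subsection{A sampling inequality for multistep averages}
Classical sampling inequalities bound a function by its point values and a
Sobolev seminorm \cite{Madych}. We replace the point values by the averages
\begin{equation*}
\mu_n(v)=\sum_{m=0}^M\beta_mv(t_{n-m}),\qquad M\le n\le N .
\end{equation*}

\begin{lemma}\label{lem:sampling}
If $N\ge L$ and $v\in W^{p,1}(0,T)$, then
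\begin{equation}\label{eq:sampling}
\|v\|_{L^1(0,T)}\le C\Bigl(h\sum_{n=M}^N|\mu_n(v)|
+h^p\|v^{(p)}\|_{L^1(0,T)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We claim that on each window $I_k=[t_k,t_{k+L}]$, $0\le k\le N-L$,
\begin{equation}\label{eq:window}
\max_{I_k}|v|\le C\Bigl(\sum_{n=k+M}^{k+L}|\mu_n(v)|
+h^{p-1}\|v^{(p)}\|_{L^1(I_k)}\Bigr).
\end{equation}
The substitution $t=t_k+hs$ reduces this to $k=0$ and $h=1$. Write
$[v]=\sum_{n=M}^L|\mu_n(v)|$, and let $\|\cdot\|_\infty$ be the maximum norm on
$[0,L]$, so that $[v]\le pB\|v\|_\infty$.

Let $Q\ne0$ be a polynomial of degree less than $p$. Since $\sum_m\beta_m=1$, the
polynomial $\sum_m\beta_mQ(t-m)$ has the same leading term as $Q$, so it cannot
vanish at all $p$ points $M,\dots,L$. Thus $[\,\cdot\,]$ is a norm on the
polynomials of degree less than $p$. As this space has finite dimension,
$\|Q\|_\infty\le C_0[Q]$ with $C_0$ depending only on the scheme.

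Now take for $Q$ the Taylor polynomial of $v$ of degree $p-1$ at $0$. The integral
remainder gives $\|v-Q\|_\infty\le L^{p-1}\|v^{(p)}\|_{L^1(0,L)}$. Therefore
\begin{equation*}
\|v\|_\infty\le C_0\bigl([v]+[v-Q]\bigr)+\|v-Q\|_\infty
\le C_0[v]+(C_0pB+1)L^{p-1}\|v^{(p)}\|_{L^1(0,L)},
\end{equation*}
which is \eqref{eq:window}. Multiply \eqref{eq:window} by $|I_k|=Lh$ and sum over
$k$. The windows cover $[0,T]$, each mesh cell lies in at most $L$ of them, and
each $\mu_n$ occurs at most $p$ times. This proves \eqref{eq:sampling}.
\end{proof}

\begin{corollary}\label{cor:loss}
If $N\ge L$, $u\in\calA$ and $g\in W^{p,1}(0,T)$, then
\begin{equation}\label{eq:loss}
\int_0^T|g(t)|\,dt\le C\Bigl(J_h(u)^{1/2}+h^p+h^p\|g^{(p)}\|_{L^1(0,T)}\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:tau}, $\mu_n(g)=R_n(u)+\tau_n$. Since $h(N-M+1)\le T$, the
Cauchy--Schwarz inequality gives
$h\sum_n|\mu_n(g)|\le TJ_h(u)^{1/2}+TC_\tau h^p$. Insert this into
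\eqref{eq:sampling}.
\end{proof}

\subsection{The auxiliary formulation}
It remains to bound the loss. As in \cite{DGYZ}, we compare the minimizer with a
good approximant of $f$.

\begin{theorem}\label{thm:aux}
Let $N\ge L$, and let $u$ minimize $J_{a,h}$ over $\calA$. If $g\in H^p(0,T)$ and
$\|g^{(p)}\|_{L^2(0,T)}\le\tilde R$, then
\begin{equation}\label{eq:aux}
\int_0^T|u(\Bx(t))-f(\Bx(t))|\,dt\le C\bigl(h^p+e_{\calA}+\tilde Rh^p\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose $w\in\calA$ with $\sup_\Omega|w-f|<e_{\calA}$. Then
$|R_n(w)|\le Be_{\calA}+C_\tau h^p$ and $|w(\Bx_j)-\phi_j|\le e_{\calA}+Ch^p$.
Since $K+1\le(M+1)(N-M+1)$, \eqref{eq:Ja} gives
\begin{equation*}
J_h(u)\le(M+1)J_{a,h}(u)\le(M+1)J_{a,h}(w)\le C(h^p+e_{\calA})^2 .
\end{equation*}
Now apply \eqref{eq:loss} with $\|g^{(p)}\|_{L^1(0,T)}\le T^{1/2}\tilde R$.
\end{proof}

The bound in \cite[Theorem 4.2]{LG} is
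$C(\kappa_2(\BA_h)(h^p+e_{\calA})+\tilde Rh^p)$. It follows from \eqref{eq:aux}
because $\kappa_2(\BA_h)\ge1$.

\subsection{The non-auxiliary formulation}
Here the two families of schemes satisfy the same estimate.

\begin{theorem}\label{thm:noaux}
Let $N\ge L$, and let $u\in\calA$ satisfy $J_h(u)=0$. If $g\in W^{p,1}(0,T)$ and
$\|g^{(p)}\|_{L^1(0,T)}\le\hat R$, then
\begin{equation}\label{eq:noaux}
\int_0^T|u(\Bx(t))-f(\Bx(t))|\,dt\le C(1+\hat R)h^p .
\end{equation}
\end{theorem}

\begin{proof}
Set $J_h(u)=0$ in \eqref{eq:loss}.
\end{proof}

This contains \cite[Theorems 4.3--4.5]{LG}. The global bounds there are
\eqref{eq:noaux} with an additional term $ChE_0$ for A-B or $Ch(E_0+E_T)$ for A-M.
The interior bounds there are \eqref{eq:noaux} for small $h$, with the integral
restricted to $[\delta,T]$ or $[\delta,T-\delta]$ and with the endpoint errors
assumed bounded. The endpoint terms can be dropped because the regularity
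hypothesis already controls them: \eqref{eq:window} gives
$h\max_{[0,T]}|g|\le C(1+\hat R)h^p$.

\begin{remark}\label{rem:coarse}
The global bounds of \cite{LG} also hold when $M\le N<L$. In the proof of
Lemma~\ref{lem:sampling}, use the single rescaled window $[0,N]$ and the seminorm
$[v]=\sum_{j=0}^{\nu-1}|v(j)|+\sum_{n=M}^N|\mu_n(v)|$. If $[Q]=0$, forward
substitution gives $Q(0)=\dots=Q(K)=0$, and $K+1\ge p$ forces $Q=0$. The same
proof then yields \eqref{eq:loss} with the additional term $ChE_0$. For the
auxiliary minimizer this term is absorbed, since
$E_0\le C(J_{a,h}(u)^{1/2}+h^p)$ on these finitely many grids.
\end{remark}

\section{Examples}\label{sec:examples}
Both kinds of estimate can be compared with exact solutions.

\subsection{Kernel vectors}
For the two-step A-B scheme, $P(z)=(3z-1)/2$ and $\rho=1/3$. The kernel is spanned
by $(3^{-i})_i$, so no rate below $\rho$ is possible. For the two-step A-M scheme,
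$P(z)=(5z^2+8z-1)/12$ has the roots $\lambda_\pm=(-4\pm\sqrt{21})/5$, with
$|\lambda_+|<1<|\lambda_-|$. The kernel is spanned by $(\lambda_+^i)_i$ and
$(\lambda_-^{i-N})_i$, so both endpoint terms in \eqref{eq:am} are needed.

\subsection{Trajectory errors}
Let $d=1$, $f=1$ and $x(t)=t$. The function $u(z)=1+h^p\sin(\pi z/h)$ agrees with
$f$ at every sample, and $J_h(u)=0$. Its error satisfies
$\|g^{(p)}\|_{L^1(0,T)}=2T\pi^{p-1}$ and $\|g\|_{L^1(0,T)}=2Th^p/\pi$. Hence the
order in \eqref{eq:noaux} cannot be improved.

\section{Conclusion}\label{sec:conclusion}
The localization theorems of Liu and Gu, including their forced versions, follow
from the triangle inequalities \eqref{eq:factor} and extension by zero. Their
trajectory estimates follow from the fact that multistep averaging preserves the
leading term of a polynomial. The two proofs separate the roles of the hypotheses:
the root conditions govern arbitrary grid solutions, while uniform regularity of
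the error along the trajectory gives order $p$ without them. That regularity
remains an assumption here, as it is in \cite{LG}; we do not prove that network
training produces it.

\end{document}
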